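# Label-Free Forecasting at a New Hospital for Finite-Stage Irreversible Diseases with Known Dynamics: Sharp Threshold and Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Hidden Markov Model separates disease-causative hidden variables from nuisance ones, so that forecasts can survive a change of hospital. We ask when a forecaster can be learned at a hospital that provides only unlabeled sequences, and whose imaging mechanism and nuisance process are both unknown.

The disease is a known, time-homogeneous, irreversible Markov chain on stages $0,\dots,r$, started at $0$, with positive holding probabilities. The nuisance is an independent time-homogeneous Markov chain on an arbitrary state space, which moves with probability at most $\delta$ per visit. The emission kernel is arbitrary.

A rank condition on the disease chain is necessary for transfer. Under this condition, the joint law of images and disease is identifiable when $\delta=0$ or $\delta$ is below an explicit threshold $\delta_*$, and is not identifiable above it. For $0<\delta<\delta_*$, we determine the minimax exponent for estimating joint probabilities from $n$ patients. It is given by a harmonic measure, and every smaller exponent is attained with $O(\log n)$ visits per patient. For $\delta=0$, exactly $r$ additional visits are necessary and sufficient, and the rate is parametric. The estimator replaces labels by a signed combination of re-timed visits.

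## 1. Introduction

Early forecasting matters most for irreversible diseases, where lost function cannot be restored. A forecaster is usually trained at one hospital and needed at another, which has different cameras and patients and may have no labels.

Li, Wu, Sun and Wang [1] proposed the Causal Hidden Markov Model (Causal-HMM) for this problem. Hidden disease variables and hidden nuisance variables evolve independently given personal attributes. Together they generate the images, but only the former generate the label. Their identifiability theorem assumes a bijective decoder, additive noise and exponential-family priors. It does not address a hospital where the decoder itself has changed. If the decoder can change arbitrarily, a single unlabeled snapshot per patient cannot in general determine a forecast (cf. [8]).

Sequences offer more, because the law by which the disease progresses is shared. We determine when that law, together with the label mechanism, is enough. We work with a known, finite-stage, time-homogeneous irreversible chain and a common initial stage. Our contributions are as follows.

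- **Algorithmically**, we give weights on visit times that turn unlabeled sequences into estimates of the labeled risk of any forecaster, under the conditions in the next item. They depend on the hospital only through a bound $\delta$ on how often its Markov nuisance moves.
- **Theoretically**, we show that transfer requires a rank condition on the disease chain. Under that condition it is possible for $\delta=0$ and for $\delta<\delta_*$, and impossible for $\delta>\delta_*$ (Theorem 4.4).
- **Statistically**, we find the exact minimax exponent for joint probabilities when $0<\delta<\delta_*$ (Theorem 4.5), and the exact number of visits when $\delta=0$ (Theorem 4.6). The bounds do not depend on the dimension of the images or of the nuisance.

## 2. Related Work

**Identifiable representations.** The analysis in [1] follows iVAE [2]. Later work allows unknown additive noise [3], treats general noise under injectivity of conditional operators [4, 5], or uses several source cohorts [6]. Finite-state HMMs with full-rank transitions and linearly independent emissions are identifiable [7]. These approaches aim to recover the hidden state. **In contrast**, our image may be a single bit while the nuisance is infinite-dimensional, and we recover only the relation between images and disease.

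**Learning without labels.** Unlabeled samples with known class proportions determine class-conditional means and classification risks [9, 10]. The closest idea to ours is that of Wang, Hasegawa-Johnson and Yoo [11], who use the changing marginals of a Markov chain to learn a speech recognizer without paired data. Steinhardt and Liang [12] estimate risk from conditionally independent views. These methods require a fixed class-conditional law or conditional independence given the class. A persistent, non-stationary nuisance violates both.

**Progression models and techniques.** Progressive HMMs [13] and HMMs with random effects [14] are standard in biostatistics. Removing an unknown random effect by linear identities is the idea of functional differencing [15]. Our rate analysis uses the duality between linear estimators and two-point bounds [16], in the complex-analytic style developed for population recovery [17, 18]. The link between harmonic measure and approximation by bounded analytic functions is classical [19]. To our knowledge, the re-timing identity, the threshold and the exponent are new.

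## 3. Preliminaries

We use the following standard results.

**Hörmander's estimate** [20, Thm. 4.4.2]. Let $U\subset\{|\zeta|<2\}$ be an open disc, let $\varphi$ be subharmonic on $U$, and let $\int_U|g|^2e^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution with $\int_U|v|^2e^{-\varphi}\le C\int_U|g|^2e^{-\varphi}$, where $C$ is absolute.

**Harmonic measure** [21, 22]. Let $E$ be a finite union of disjoint closed discs inside an open disc $U$. Let $\omega(\zeta)$ be the probability that planar Brownian motion from $\zeta$ hits $E$ before $\partial U$. Then $\omega$ is continuous and superharmonic on $U$, equals $1$ on $E$, and tends to $0$ at $\partial U$. Every polynomial $G$ satisfies the two-constants inequality
$$|G(\zeta)|\le \|G\|_E^{\omega(\zeta)}\,\|G\|_{\partial U}^{1-\omega(\zeta)},\tag{1}$$
where the norms are sup norms.

**Statistical bounds** [23, 24]. Over a (suitably measurable) class of sets of VC dimension $d$, the expected uniform deviation of $n$-sample frequencies is at most $C\sqrt{d/n}$. If two data laws have total variation distance at most $1/2$ and a parameter differs by $\Delta$ between them, every estimator has expected absolute error at least $\Delta/4$ under one of them.

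## 4. Methodology

**Problem Setup & Notations.** Visit $0$ is the baseline and visits $1,2,\dots$ are follow-ups. We merge the disease-causative blocks of [1] into one variable $s_t$. We merge the image and the clinical measurements into one record $x_t$, in a standard Borel space with at least two points. Everything is conditional on time-constant personal attributes, which may affect both disease and nuisance. The goal is to forecast a label $y$ from $x_{0:k}$, for a fixed $k\ge1$. The training data are unlabeled sequences from $n$ independent patients of the new hospital.

**Outline.** Section 4.1 defines the model, Section 4.2 gives the learning method, and Section 4.3 states the guarantees and their converses. Proofs are in the appendix.

### 4.1 Causal Hidden Markov Model across Hospitals

**Definition 4.1.** The *disease* is a Markov chain on $\{0,\dots,r\}$, $r\ge1$, with $s_0=0$ and a known upper-triangular transition matrix $K$. Every stage is reachable, and the holding probabilities $\lambda_a=K(a,a)$ are positive. The label $y\in\{\pm1\}$ is a known function of the disease path and independent noise.

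A *hospital* $H$ consists of two unknown objects:

- a time-homogeneous Markov chain $z_t$ on a standard Borel space, independent of the disease, with any initial law and a transition kernel $L$;
- an emission kernel $Q$, such that given both paths the records are independent with $x_t\sim Q(\cdot\mid s_t,z_t)$.

The class $\mathcal H_\delta$ contains all hospitals with $L(z,\{z\})\ge1-\delta$ for every $z$.

For example, $y=1$ may mean that $s_T=r$ at a future time $T>k$. Already in $\mathcal H_0$, each patient has a private, arbitrary, noisy map from stages to images. For $\delta>0$, this map can also change between visits. We assume no stationarity, injectivity or overlap with any source hospital.

**Definition 4.2.** Let $e_i$ be the $i$-th unit row vector. The disease is *traceable* if, for every stage $i$, the vectors $e_iK^u$, $u\ge0$, span all vectors supported on the stages reachable from $i$. Its *threshold* is
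$$\delta_*=\frac12\Big(1-\max_{a\ne b}\frac{\min(\lambda_a,\lambda_b)}{\max(\lambda_a,\lambda_b)}\Big).$$

A *ladder* is a chain that either stays or advances by one stage. Every ladder is traceable, because the last nonzero entry of $e_iK^u$ is at $i+u$ for $u\le r-i$.

### 4.2 Learning Method

Our targets are the quantities
$$\Psi_H(q,f)=\mathbb E_H\big[q(s_{1:k})\,f(x_{0:k})\big]$$
for bounded $f$. They determine the joint law of $x_{0:k}$ and the disease path, and hence the Bayes forecaster.

**Re-timing.** For $u\in\mathbb N^k$, put $t_j(u)=j+u_1+\dots+u_j$. For a polynomial $W=\sum_uW_uX_1^{u_1}\cdots X_k^{u_k}$, define the label-free statistic
$$\langle W,f\rangle=\sum_u W_u\, f\big(x_0,x_{t_1(u)},\dots,x_{t_k(u)}\big).$$
It uses $k+\deg W$ follow-ups and is bounded by $\|W\|_1\|f\|_\infty$, where $\|W\|_1=\sum_u|W_u|$.

**The exponent.** Let $0<\delta<\delta_*$. Let $D_a\subset\mathbb C$ be the closed disc with diameter $[(1-2\delta)\lambda_a,\lambda_a]$. These $r+1$ discs are disjoint and leave $r$ gaps between them on the real axis. Let $\omega(\zeta)$ be the probability that Brownian motion from $\zeta$ hits $\bigcup_aD_a$ before the unit circle. Set
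$$\omega_*=\max_{\text{gaps }I}\ \min_{\zeta\in I}\omega(\zeta)\in(0,1),\qquad \gamma=\frac{1-\omega_*}{2}.\tag{2}$$

**Proposition 4.3 (Universal weights).** *Let the disease be traceable, and fix $k$ and $q$.*

*(i) There is $W$ with $\deg W\le r$ such that $\mathbb E_H\langle W,f\rangle=\Psi_H(q,f)$ for all $H\in\mathcal H_0$ and all bounded $f$.*

*(ii) Let $0<\delta<\delta_*$ and $\omega_*<c<1$. For each integer $N\ge1$ there is $W_N$ with $\deg W_N\le CN$ and $\|W_N\|_1\le CN^ke^{cN}$ such that, for all $H\in\mathcal H_\delta$ and all bounded $f$,*
$$\big|\mathbb E_H\langle W_N,f\rangle-\Psi_H(q,f)\big|\le CN^ke^{-(1-c)N}\|f\|_\infty .$$
*The constant $C$ depends only on $K,k,q,\delta,c$.*

**Training & Test.** Put $q_\pm(w)=P(y=\pm1\mid s_{1:k}=w)$. The error of a classifier $g(x_{0:k})$ is
$$\operatorname{err}_H(g)=\Psi_H(q_+,\mathbf 1\{g=-1\})+\Psi_H(q_-,\mathbf 1\{g=1\}).$$
Replace each term by the sample mean of its re-timed statistic, and let $\hat g$ minimize the result over a class $\mathcal G$. At test time, $\hat g$ needs only $x_{0:k}$.

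### 4.3 Identifiability of the Forecast

We say that *transfer holds* on $\mathcal H_\delta$ if any two of its hospitals with the same law of $(x_t)_{t\ge0}$ have the same law of $(x_t,s_t)_{t\ge0}$. Name two possible records $0$ and $1$, and let
$$\theta(H)=P_H(s_1=0,\ x_1=1).$$

**Theorem 4.4 (Sharp threshold).** *In the model of Definition 4.1:*

*(a) If the disease is not traceable, transfer fails already on $\mathcal H_0$.*

*(b) If it is traceable, transfer holds on $\mathcal H_0$ and on $\mathcal H_\delta$ for every $\delta<\delta_*$.*

*(c) If it is traceable and $\delta>\delta_*$, transfer fails on $\mathcal H_\delta$. Two hospitals in this class have the same law of all records and different values of $\theta$.*

**Theorem 4.5 (Minimax exponent).** *Let the disease be traceable and let $0<\delta<\delta_*$.*

*(a) Let $0<\gamma'<\gamma$. With $O(\log n)$ follow-ups per patient, re-timing achieves*
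$$\mathbb E_H|\hat\Psi-\Psi_H(q,f)|\le Cn^{-\gamma'},\qquad \mathbb E_H\operatorname{err}_H(\hat g)-\inf_{g\in\mathcal G}\operatorname{err}_H(g)\le C(d/n)^{\gamma'} .$$
*The bounds are uniform over $H\in\mathcal H_\delta$, over $|f|\le1$, and over classes $\mathcal G$ of VC dimension $1\le d\le n$.*

*(b) Let $\gamma'>\gamma$. No estimator satisfies $\sup_{H\in\mathcal H_\delta}\mathbb E_H|\hat\theta-\theta(H)|=O(n^{-\gamma'})$, even if it sees infinitely many visits of every patient.*

**Theorem 4.6 (Static nuisance).** *Let the disease be traceable and consider $\mathcal H_0$.*

*(a) The law of $x_{0:T}$ determines the law of $(x_{0:k},s_{1:k})$ throughout $\mathcal H_0$ if and only if $T\ge k+r$. With $T=k+r$, both bounds of Theorem 4.5(a) hold with exponent $1/2$.*

*(b) Consider ladders with known $r$ and unknown $K$. Suppose that, with positive probability over $z$, $Q(\cdot\mid i,z)\ne Q(\cdot\mid i-1,z)$ for all $i=1,\dots,r$. Among such models, the law of $x_{0:4r}$ determines $K$.*

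**Remark.** For ladders, the negative results about $\theta$ apply to the label itself. With $p_i=P(y=1\mid s_1=i)$,
$$P(y=1,x_1=1)=p_1P(x_1=1)+(p_0-p_1)\,\theta .$$
Suppose $p_0\ne p_1$. Then the two hospitals in Theorem 4.4(c) have different forecasts $P(y=1\mid x_1)$. Theorem 4.5(b) also holds for $P(y=1,x_1=1)$, since $P(x_1=1)$ is estimable at rate $n^{-1/2}$.

## 5. Examples and Analysis

**One extra visit.** Take two stages, with onset probability $p$ per visit. On $\mathcal H_0$, Proposition 4.3(i) gives
$$\mathbb E\big[\mathbf 1\{s_1=1\}f(x_0,x_1)\big]=\mathbb Ef(x_0,x_2)-(1-p)\,\mathbb Ef(x_0,x_1).$$
The left side involves a diagnosis, while the right side involves only images.

**The factor two.** In this example $\delta_*=p/2$, although a nuisance that simply copies the disease would move with probability $p$. To see why failure starts earlier, let $z_t$ be a bit that flips with probability $p/2$. Equivalently, it is redrawn uniformly with probability $p$.

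In one hospital, $z_0=0$ and $x_t=z_t$. In another, $z_0$ is uniform and $x_t=s_tz_t$. The first redraw in the former has the law of the onset in the latter, so the record laws agree. Yet the records are independent of the disease in the first hospital, while $x_t=1$ proves onset in the second. For two stages, transfer therefore also fails at $\delta=\delta_*$.

**The cost of a moving nuisance.** As $\delta\downarrow0$, the discs shrink to points, which Brownian motion misses, so $\gamma\to1/2$. As $\delta\uparrow\delta_*$, a gap closes, so $\gamma\to0$. Every positive $\delta$ rules out a uniform parametric rate.

## 6. Conclusion and Future Work

For a known finite-stage irreversible disease, we have determined when unlabeled follow-ups can replace labels at a new hospital, and at what statistical cost. The boundary value $\delta=\delta_*>0$ remains open for $r\ge2$. Our lower bound on the rate concerns joint probabilities, and we do not claim a matching bound for excess classification error. Continuous disease states, time-varying attributes and errors in $K$ are not treated. A continuously drifting nuisance needs further assumptions, since Theorem 4.4 rules out transfer over all Markov nuisances.

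## Appendix

Constants $C$ may change from line to line. They never depend on the hospital or on $n$, $N$, $j$ or $\varepsilon$.

### A. Proof of Proposition 4.3

Call a word $w=(w_1,\dots,w_k)$ *admissible from $i$* if each letter is reachable from the preceding one, with $w_0=i$. For a polynomial $W$, set
$$V^i_W(w)=\sum_uW_u\prod_{j=1}^kK^{u_j+1}(w_{j-1},w_j).$$
This function vanishes on words that are not admissible.

**Lemma A.1.** *If the disease is traceable, every function on the words admissible from $i$ equals $V^i_W$ for some $W$ with $\deg W\le r-i$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $i=a_0<\dots<a_m$ be the stages reachable from $i$. Put
$$B_j(X)=\prod_{l<j}(X-\lambda_{a_l}),\qquad \nu_j=e_iK\,B_j(K),\qquad 0\le j\le m.$$
Since $K$ is triangular, $\nu_j$ is supported on $\{a_j,\dots,a_m\}$. By traceability, invertibility of $K$ and the Cayley–Hamilton theorem, $\nu_0,\dots,\nu_m$ span an $(m+1)$-dimensional space. Hence $\nu_j(a_j)\ne0$.

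Take $W=B_j(X_1)W'(X_2,\dots,X_k)$ with $\deg W'\le r-a_j$. Since $j\le a_j-i$, we have $\deg W\le r-i$. Moreover,
$$V^i_W(w)=\nu_j(w_1)\,V^{w_1}_{W'}(w_2,\dots,w_k).$$
This vanishes when $w_1<a_j$. By induction, it can be prescribed arbitrarily on the admissible words with $w_1=a_j$. Match the desired function successively for $j=0,\dots,m$. ∎

**Proof of (i).** Write $h=(s,z)$ and $M=K\otimes L$. Let $\mu$ be the law of $h_0$, and let $\bar f(h_0,\dots,h_k)$ be the integral of $f$ against $\bigotimes_jQ(\cdot\mid h_j)$. For signed kernels $A_1,\dots,A_k$, define
$$\Lambda(A_1,\dots,A_k)=\int\mu(dh_0)A_1(h_0,dh_1)\cdots A_k(h_{k-1},dh_k)\,\bar f(h_0,\dots,h_k).$$
This is multilinear and bounded by $\|f\|_\infty\prod_j\|A_j\|$, where $\|A\|$ is the supremum over $h$ of the total variation norm of $A(h,\cdot)$. For every $W$,
$$\mathbb E_H\langle W,f\rangle=\sum_uW_u\,\Lambda(M^{u_1+1},\dots,M^{u_k+1}).\tag{3}$$

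By Lemma A.1, choose $W$ of degree at most $r$ with $V^0_W(w)=P(s_{1:k}=w)\,q(w)$. Since $s$ and $z$ are independent, every hospital satisfies
$$\Psi_H(q,f)=\sum_uW_u\,\Lambda(K^{u_1+1}\otimes L,\dots,K^{u_k+1}\otimes L).\tag{4}$$
On $\mathcal H_0$ we have $L=I$, so (3) and (4) coincide. ∎

For (ii), we must advance the disease without advancing the nuisance. Since $\delta_*>0$, the $\lambda_a$ are distinct, and $K=\sum_a\lambda_aP_a$ with spectral projections $P_a$. We will approximate $P_a\otimes I$ by polynomials in $M$.

For small $\eta\ne0$ of either sign, let $D_a^\eta$ be the closed disc with center $\lambda_a(1-\delta)$ and radius $\lambda_a(\delta+\eta)$. Put
$$E_\eta=\bigcup_aD_a^\eta,\qquad U_\eta=\{|\zeta|<1+\eta+|\eta|/2\}.$$
Let $\omega_\eta$ be the harmonic measure of $E_\eta$ in $U_\eta$. The hitting events increase with $\eta$. Almost surely, Brownian motion misses the point $1$ and crosses a circle immediately after reaching it. Therefore
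$$\omega_\eta(\zeta)\to\omega(\zeta)\quad\text{monotonically as }\eta\downarrow0\text{ or }\eta\uparrow0,\qquad|\zeta|<1.\tag{5}$$

**Lemma A.2.** *Let $\omega_*<c<1$. For each stage $a$ and integer $j\ge0$, there is a real polynomial $G_{a,j}$ such that, throughout $\mathcal H_\delta$,*
$$\deg G_{a,j}\le C(j+1),\qquad\|G_{a,j}\|_1\le Ce^{cj},\qquad\|G_{a,j}(M)-P_a\otimes I\|\le Ce^{-(1-c)j}.$$

*Proof.* **Separating the discs.** Fix $c'\in(\omega_*,c)$. By (5), choose $\eta>0$ so small that the $D_b^\eta$ are disjoint and each gap contains a point where $\omega_\eta<c'$.

The discs then lie in different components of $\{\omega_\eta>c'\}$. Indeed, suppose a path in this set joined two centers. Together with its mirror image in the real axis, it would form a closed curve in the same set, with odd winding number around one of the chosen gap points. The minimum principle would give $\omega_\eta>c'$ at that point, a contradiction.

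**A holomorphic approximation.** Let $\Omega$ be the component containing $D_a^\eta$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the compact set $\Omega\cap\{\omega_\eta\ge c\}$. Then $\omega_\eta<c$ on the support of $\bar\partial\chi$. Hörmander's estimate with the subharmonic weight $-2j\omega_\eta$ gives $v$ with
$$\bar\partial v=\bar\partial\chi,\qquad\int_{U_\eta}|v|^2e^{2j\omega_\eta}\le Ce^{2cj}.$$
Thus $G=\chi-v$ is holomorphic on $U_\eta$. Since $\omega_\eta\ge0$ everywhere and $\omega_\eta=1$ on $E_\eta$, the mean value inequality gives
$$|G|\le Ce^{cj}\ \text{ on }\{|\zeta|\le1+\eta\},\qquad|G-\mathbf 1\{a=b\}|\le Ce^{-(1-c)j}\ \text{ on }D_b^{\eta/2}.\tag{6}$$

The $m$-th Taylor coefficient of $G$ is at most $Ce^{cj}(1+\eta)^{-m}$, and $E_{\eta/2}\subset\{|\zeta|\le1+\eta/2\}$. Truncating at a sufficiently large multiple of $j+1$ therefore preserves the second bound in (6), and gives coefficient norm at most $Ce^{cj}$. By symmetry of the discs, taking real parts of the coefficients preserves both properties. Call the result $G_{a,j}$.

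**Passing to operators.** Write $L=(1-\delta)I+\delta R$, where $R$ is a Markov kernel. By (6), the polynomial
$$\xi\mapsto G_{a,j}\big(\lambda_b(1-\delta+\delta\xi)\big)-\mathbf 1\{a=b\}$$
is bounded by $Ce^{-(1-c)j}$ on $|\xi|\le1+\eta/(2\delta)$. By Cauchy's estimates, the sum of its absolute coefficients obeys a bound of the same form. Now use $\|R^m\|=1$ and
$$G_{a,j}(M)=\sum_bP_b\otimes G_{a,j}(\lambda_bL).\qquad∎$$

**Proof of (ii).** Since $K^{u+1}\otimes L=\sum_a\lambda_a^u\,M(P_a\otimes I)$, equation (4) becomes
$$\Psi_H(q,f)=\sum_{a_1,\dots,a_k}W(\lambda_{a_1},\dots,\lambda_{a_k})\,\Lambda\big(M(P_{a_1}\otimes I),\dots,M(P_{a_k}\otimes I)\big).\tag{7}$$
Put $\Delta_{a,0}=G_{a,0}$ and $\Delta_{a,j}=G_{a,j}-G_{a,j-1}$. Then $P_a\otimes I=\sum_j\Delta_{a,j}(M)$, with $\|\Delta_{a,j}(M)\|\le Ce^{-(1-c)j}$. Define
$$W_N=\sum_{a_1,\dots,a_k}W(\lambda_{a_1},\dots,\lambda_{a_k})\sum_{j_1+\dots+j_k\le N}\ \prod_{i=1}^k\Delta_{a_i,j_i}(X_i).$$
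Lemma A.2 gives the bounds on its degree and coefficients. By (3), (7) and multilinearity, the bias is at most
$$C\|f\|_\infty\sum_{j_1+\dots+j_k>N}e^{-(1-c)(j_1+\dots+j_k)}\le CN^ke^{-(1-c)N}\|f\|_\infty.\qquad∎$$

### B. Proofs of Theorems 4.4(b) and 4.5(a)

Proposition 4.3 expresses every $\Psi_H(q,f)$, for every $k$, as an expectation under the record law or a limit of such expectations. The weights are the same for all hospitals in the class. This proves Theorem 4.4(b).

For the rates, choose $c>\omega_*$ with $(1-c)/2>\gamma'$. The sample mean of $\langle W_N,f\rangle$ has expected error at most
$$CN^k\big(e^{-(1-c)N}+e^{cN}n^{-1/2}\big).$$
Taking $N=1+\lceil\frac12\log n\rceil$ gives the first bound.

For classification, apply the VC bound separately to each tuple of visit times, and sum with the absolute coefficients of $W_N$. The expected uniform error of the estimated risk is at most
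$$CN^k\big(e^{-(1-c)N}+e^{cN}\sqrt{d/n}\big).$$
The excess error of $\hat g$ is at most twice the uniform error. Take $N=1+\lceil\frac12\log(n/d)\rceil$. ∎

### C. Proof of Theorem 4.4(a) and (c)

Both parts use one observation: *the law of a binary sequence that is monotone in a fixed direction is an affine function of its one-time marginals.*

**Part (a).** Suppose traceability fails at $i$. Then some nonzero function $\phi$, supported on the stages reachable from $i$, satisfies $e_iK^u\phi=0$ for all $u\ge0$. In particular, $\phi(i)=0$ and $i$ is not absorbing. On $\{i,\dots,r\}$, write $\phi(s)=\sum_{j=i}^rc_j\mathbf 1\{s\le j\}$. Then $\sum_jc_j=\phi(i)=0$.

Consider the deterministic emissions
$$g_j(s)=\mathbf 1\{s>j\},\qquad g_j^+(s)=g_j(s)+\mathbf 1\{s=i\}.$$
Let the signed measure $\sigma$ give weight $c_j$ to $g_j^+$ and weight $-c_j$ to $g_j$. We claim that the $\sigma$-mixture of the record laws is zero.

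On paths that miss $i$, the terms cancel in pairs. For the other paths, condition on the time $t$ at which the chain first exceeds $i$ and on the path before $t$. Before $t$, the records do not depend on $j$. From $t$ on, both emissions give the nondecreasing sequence $\mathbf 1\{s_{t+u}>j\}$, and
$$\sum_jc_jP(s_{t+u}\le j)=\frac{e_iK-\lambda_ie_i}{1-\lambda_i}\,K^u\phi=0 .$$
Together with $\sum_jc_j=0$, the observation proves the claim.

Let the static nuisance be an emission drawn from the normalized positive or negative part of $\sigma$. These two hospitals have the same record law. Now take a positive-probability path with $s_t=i$ and $s_{t'}=l$, where $\phi(l)\ne0$. Given this path, the $\sigma$-weight of $\{x_t=1,x_{t'}=0\}$ is $\phi(l)$. Hence the joint laws differ. ∎

**A family of hospitals.** Let $J_t$ start at $0$ and increase by one with probability $\delta$ at each follow-up. A patient of *type* $(i,j)$ has records
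$$x_t=\mathbf 1\{s_t\le i,\ J_t\le j\},$$
and a patient of the *null type* has $x_t\equiv0$. Any distribution of types defines a hospital in $\mathcal H_\delta$, with $z_t=(\text{type},J_t)$. Its records are nonincreasing.

Call $F$ *representable with norm at most $A$* if
$$F(s,t)=\sum_{i,j}\sigma_{ij}\mathbf 1\{s\le i\}\,P(J_t\le j),\qquad\sum_{i,j}|\sigma_{ij}|\le A.$$
For $|\xi|<1$,
$$(1-\delta+\delta\xi)^t=\mathbb E\,\xi^{J_t}=\sum_{j\ge0}(1-\xi)\xi^jP(J_t\le j).\tag{8}$$
So for any $\phi$ and $\alpha=1-\delta+\delta\xi$, the function $\phi(s)\alpha^t$ is representable with norm at most $C_\phi/(1-|\xi|)$. Differentiating (8) shows that $\phi(s)\,t\alpha^t$ is representable too.

Given a real representable $F$ and $\rho\in(1-\delta,1)$, define hospitals $H_\pm$ by drawing types as follows:

- with probability $1/4$, draw $(r,j)$ with $j$ geometric, chosen by (8) so that $P(x_t=1)=\rho^t$;
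- in addition, give type $(i,j)$ probability $\sigma_{ij}^\pm/(2A)$, where $\sigma^\pm$ are the positive and negative parts of $\sigma$;
- give the null type the remaining probability, which is at least $1/4$.

With $m(t)=\mathbb EF(s_t,t)$, these hospitals satisfy
$$P_+(x_t=1)-P_-(x_t=1)=\frac{m(t)}{2A},\qquad\theta(H_+)-\theta(H_-)=\frac{\lambda_0F(0,1)}{2A}.\tag{9}$$

**Part (c).** The classes are nested, so assume $\delta_*<\delta<1/2$. By (9) and the observation, it suffices to find a representable $F$ with $m\equiv0$ and $F(0,1)\ne0$.

By traceability, no right eigenvector of $K$ vanishes at $0$. Choose $\phi_a$ with $K\phi_a=\lambda_a\phi_a$ and $\phi_a(0)=1$. Then $\mathbb E\phi_a(s_t)=\lambda_a^t$.

If the $\lambda_a$ are distinct, some pair satisfies $1-2\delta<\lambda_a/\lambda_b<1$. Choose $\alpha,\alpha'\in(1-2\delta,1)$ with $\lambda_a\alpha=\lambda_b\alpha'$, and set
$$F(s,t)=\phi_a(s)\alpha^t-\phi_b(s)\alpha'^{\,t}.$$
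Then $m\equiv0$ and $F(0,1)=\alpha-\alpha'\ne0$.

If some $\lambda_a$ is repeated, its eigenspace is still one-dimensional, since no eigenvector vanishes at $0$. Hence there is $\psi$ with $K\psi=\lambda_a(\psi+\phi_a)$ and $\psi(0)=0$. It satisfies $\mathbb E\psi(s_t)=t\lambda_a^t$. For any $\alpha\in(1-2\delta,1)$, set
$$F(s,t)=\big(\psi(s)-t\phi_a(s)\big)\alpha^t.$$
Then $m\equiv0$ and $F(0,1)=-\alpha\ne0$. ∎

### D. Proof of Theorem 4.5(b)

Suppose some estimator has worst-case error $O(n^{-\beta/2})$ with $\beta>1-\omega_*$. We may assume $\beta<1$.

Let $D_a,D_b$ border a gap attaining the maximum in (2). On the segment joining their centers, $\omega\ge\omega_*$. By (5) and Dini's theorem, fix $\eta\in(-\delta,0)$ such that $\omega_\eta>1-\beta$ on this segment. Then $D_a^\eta$ and $D_b^\eta$ lie in one component $\Omega$ of $\{\omega_\eta>1-\beta\}$.

Let $\rho=1-|\eta|/2$, so that $\Gamma=\partial U_\eta$ is the circle of radius $\rho$. Define $\Phi(\zeta)=\zeta/\lambda_i$ on each $D_i^\eta$, and put
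$$\kappa(\varepsilon)=\inf_{G\text{ polynomial}}\big(\|\Phi-G\|_{E_\eta}+\varepsilon\|G\|_\Gamma\big).$$

**Step 1: two hospitals.** The number $\kappa(\varepsilon)$ is the distance from $(\Phi,0)$ to the subspace $\{(G,G)\}$ in $C(E_\eta)\oplus C(\Gamma)$, with norm $\|\cdot\|_{E_\eta}+\varepsilon\|\cdot\|_\Gamma$. The Hahn–Banach and Riesz theorems give complex measures $\pi$ on $E_\eta$ and $\pi'$ on $\Gamma$ with
$$\|\pi\|\le1,\qquad\|\pi'\|\le\varepsilon,\qquad\int\Phi\,d\pi=\kappa(\varepsilon),\qquad\int\zeta^td\pi=-\int\zeta^td\pi'\quad(t\ge0).$$
Set
$$F(s,t)=\operatorname{Re}\sum_i\phi_i(s)\int_{D_i^\eta}(\zeta/\lambda_i)^t\,d\pi(\zeta).$$
On $D_i^\eta$ we have $\zeta/\lambda_i=1-\delta+\delta\xi$ with $|\xi|\le1-|\eta|/\delta$. By (8), $F$ is representable with a norm bound $A$ independent of $\varepsilon$. Moreover,
$$F(0,1)=\kappa(\varepsilon),\qquad|m(t)|=\Big|\operatorname{Re}\int\zeta^td\pi\Big|\le\varepsilon\rho^t.$$
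Let $H_\pm$ be the hospitals built from $F$ and $\rho$ in Appendix C.

**Step 2: their records are close.** A patient's entire sequence is determined by the first time $\tau$ at which $x_t=0$. By construction, $P_-(\tau=t)\ge(1-\rho)\rho^t/4$. By (9),
$$|P_+(\tau=t)-P_-(\tau=t)|\le C\varepsilon\rho^t.$$
The $\chi^2$-divergence for one patient is therefore at most $C\varepsilon^2$. For $n$ patients it is at most $(1+C\varepsilon^2)^n-1$.

With $\varepsilon=c_0/\sqrt n$ and $c_0$ small, the total variation distance is at most $1/2$. The two-point bound and (9) now give $\kappa(c_0/\sqrt n)=O(n^{-\beta/2})$. Since $\kappa$ is nondecreasing, $\kappa(\varepsilon)=O(\varepsilon^\beta)$ as $\varepsilon\to0$.

**Step 3: analytic continuation.** Taking $\varepsilon=e^{-j}$ yields polynomials $G_j$ with
$$\|\Phi-G_j\|_{E_\eta}\le Ce^{-\beta j},\qquad\|G_j\|_\Gamma\le Ce^{(1-\beta)j}.$$
By (1),
$$|G_{j+1}(\zeta)-G_j(\zeta)|\le Ce^{j(1-\beta-\omega_\eta(\zeta))}.$$
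So $G_j$ converges locally uniformly on $\Omega$. Its limit is holomorphic on this connected set, and equals $\zeta/\lambda_a$ on $D_a^\eta$ and $\zeta/\lambda_b$ on $D_b^\eta$. Since $\lambda_a\ne\lambda_b$, this contradicts the identity theorem. ∎

### E. Proof of Theorem 4.6

**Part (a).** Sufficiency and the rates follow from Proposition 4.3(i), by the argument of Appendix B with zero bias and fixed weights.

For necessity, it suffices to treat $T=k+r-1$. The vectors $e_0K^u$, $0\le u\le r$, are independent. Choose $\phi$ with $\phi(0)=1$ and $e_0K^u\phi=0$ for $1\le u\le r$.

Use records in $\{\pm1\}$ and a static nuisance $b\in[-1,1]^{r+1}$, with $\mathbb E[x_t\mid s_t,b]=b_{s_t}$. Monomials are linearly independent on the cube. Hence there is a signed measure $\sigma$ whose moments of degree at most $k+r$ all vanish, except for
$$\int b_0^k\,b_w\,d\sigma=\phi(w),\qquad w=0,\dots,r.$$
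Its positive and negative parts have equal mass. After normalization they define two hospitals in $\mathcal H_0$.

The law of $x_{0:T}$ is determined by the expectations of products over sets of visits. These agree in the two hospitals for sets of size other than $k+1$. For $t_0<\dots<t_k\le T$, monotonicity of the disease shows that the difference is proportional to
$$\mathbb E\big[\mathbf 1\{s_{t_{k-1}}=0\}\phi(s_{t_k})\big]=\lambda_0^{t_{k-1}}\,e_0K^{t_k-t_{k-1}}\phi.$$
This is zero because $1\le t_k-t_{k-1}\le r$. However, $\mathbb E[\mathbf 1\{s_k=0\}x_0\cdots x_k]$ differs by a nonzero multiple of $\lambda_0^k\phi(0)$.

**Part (b).** For bounded $f_i$, put
$$\Delta_i(z)=\int f_i\,dQ(\cdot\mid i,z)-\int f_i\,dQ(\cdot\mid i-1,z).$$
A countable family of bounded functions separates probability laws. So we can choose $f_1,\dots,f_r$ with $A=\mathbb E\prod_i\Delta_i(z)^2>0$. For $d_1\ge2$ and $d_{i+1}\ge d_i+4$, consider the observable
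$$S(d)=\mathbb E\prod_{i=1}^r\big(f_i(x_{d_i})-f_i(x_{d_i-1})\big)\big(f_i(x_{d_i+1})-f_i(x_{d_i-2})\big).$$

All visits in this product are distinct, so its expectation given the disease path and $z$ factorizes. It vanishes unless the disease advances at every $d_i$. A ladder advances only $r$ times, so on that event it equals $\prod_i\Delta_i(z)^2$. With $d_0=0$,
$$S(d)=A\prod_{i=1}^r\lambda_{i-1}^{\,d_i-d_{i-1}-1}(1-\lambda_{i-1}).$$
The same formula holds in any competing ladder model, with its own constant $A$, which is positive if the record laws agree. Start from $d_i=4i-2$. Delaying $d_i,\dots,d_r$ by one visit multiplies $S$ by $\lambda_{i-1}$. These ratios involve only $x_{0:4r}$ and determine $K$. ∎
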